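\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\par\medskip\noindent\emph{Proof sketch.}}{\par\medskip}
\newcommand{\eps}{\varepsilon}

\title{Almost Without Utilities: \\ The Optimal Query--Distortion Trade-off \\ for ABC Systems with Symmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network formation problems in which each pair of agents has a hidden, symmetric, non-negative utility for being connected, and each agent ranks the others. The utilities need not be metric or normalized. Abramowitz and Anshelevich showed that the rankings yield a $(b+1)$-approximation for ABC Systems with degree bound $b$. This class includes matching, spanning trees, TSP, planar subgraphs and coalition formation. We determine what is gained when each agent can also be asked, adaptively, for $k$ of its utilities. With unrestricted computation, the best worst-case approximation factor over all ABC Systems is $1+\Theta(\log(k+1)/k)$ for every $k\ge1$. The upper bound depends on neither the number $n$ of agents nor the degree bound. It is deterministic for $k\ge 2$ and randomized for $k=1$, and the lower bound holds for randomized algorithms. Our queries are chosen in polynomial time without looking at the constraints. Hence any full-information $\alpha$-approximation for an ABC System becomes an $\alpha(1+\eps)$-approximation that asks each agent $O(\eps^{-1}\log(2/\eps))$ queries. For an arbitrary family of feasible subgraphs, $O(\eps^{-1}\log(n/\eps))$ queries per agent suffice, which is optimal for small $\eps$ and large $n$.
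\end{abstract}

\section{Introduction}
A person who can easily rank a hundred possible collaborators may be unwilling to put a number on each of them. The same person would probably answer a handful of specific questions. The \emph{implicit utilitarian} approach measures the welfare that is lost when an algorithm sees rankings in place of utilities. We ask how much of this loss a handful of questions can recover, when the number of questions per person may not grow with the population.

We work in the network formation model of Abramowitz and Anshelevich \cite{AA}. The agents are the nodes of a complete graph, and the hidden weight $w(x,y)=w(y,x)$ is the utility of connecting $x$ and $y$. The goal is to choose a feasible subgraph of maximum weight. Each agent ranks its own edges consistently with $w$, and nothing else is assumed about the weights.

\paragraph{ABC Systems} The constraints considered in \cite{AA} limit degrees by $b\ge1$ and component sizes by $c\ge2$. They also require membership in a nonempty \emph{attachment set} $\mathcal A$, which is a family of subgraphs closed under deleting edges and under adding an edge between two different components. The Ordinal Greedy algorithm of \cite{AA} is a $(b+1)$-approximation for every such system. It is a $2$-approximation for spanning trees, TSP and $b$-matching, and a $4$-approximation for planar subgraphs. Rankings alone leave two gaps. They do not give near-optimal solutions even for matching, and when solutions can be dense they give no constant factor at all (Example \ref{ex:zero}). We show that a constant number of queries per agent closes both gaps for every ABC System.

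\subsection{Our Contributions}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Problem & Queries per agent & Distortion & Source\\
\hline\hline
ABC System & $0$ & $b+1$ & \cite{AA}\\
\hline
ABC System & $1$ & $O(1)$, randomized & Theorem \ref{thm:ABC}\\
\hline
ABC System & $k\ge2$ & $1+\Theta(\log k/k)$ & Theorems \ref{thm:ABC}, \ref{thm:lower}\\
\hline
Any feasible family & $\Theta(\eps^{-1}\log n)$ & $1+\eps$ & Theorems \ref{thm:general}, \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Worst-case distortion (approximation factor) for symmetric weights, with unrestricted computation. The last row is for small $\eps$ and $n$ large in terms of $\eps$.}
\label{table}
\end{table}

Our main tool is a reconstruction theorem that makes no reference to the constraints. Let $\nu$ be the weight of a maximum weight matching. For any $\eps,\delta\in(0,1]$, we deterministically compute weights $\hat w\le w$ such that
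\[
w(F)\le(1+\eps)\,\hat w(F)+\delta\nu\qquad\text{for every set of edges }F .
\]
Each agent reports at most one number and answers $O(\eps^{-1}\log\frac{2}{\eps\delta})$ yes/no questions (Theorem \ref{thm:reconstruct}). The additive error on all $\binom n2$ edges together is thus a small fraction of the weight of one matching. The bound on queries holds for every agent, and not only on average.

Every matching is feasible in an ABC System, so optimizing $\hat w$ gives distortion $1+O(\log k/k)$ with $k$ queries per agent, for large $k$. We also show that two queries per agent give constant distortion, and that one is enough with randomization (Theorem \ref{thm:ABC}). The constants in our proofs are very large, and we have not tried to reduce them.

We then prove that this trade-off is tight, including the logarithm. The lower bound holds for randomized algorithms, even if they may distribute $kn$ queries among the agents as they wish (Theorem \ref{thm:lower}). For arbitrary feasible families, the worst-case number of queries is governed by how much smaller than $\nu$ the optimum can be (Theorems \ref{thm:general} and \ref{thm:lower}). Table \ref{table} summarizes the results.

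\subsection{Related Work}
Distortion was introduced by Procaccia and Rosenschein \cite{PR}. Ordinal algorithms for graph problems with metric weights were studied by Anshelevich and Sekar \cite{AS} and recently by Hajiaghayi and Mahdavi \cite{HM}. Our starting point is the non-metric model of \cite{AA}. Our first step, a greedy matching built from locally heaviest edges, comes from \cite{Preis,AS}.

Amanatidis, Birmpas, Filos-Ratsikas and Voudouris initiated the study of rankings supplemented by value queries \cite{ABFV21,ABFV22}, and Ma, Menon and Larson considered threshold queries \cite{MML}. In this literature the two endpoints of an edge may value it differently. Binary search in each ranking gives constant distortion for many graph problems with $O(\log^2n)$ queries per agent \cite{ABFV22}. With finer thresholds the same method gives $1+\eps$ using $O(\eps^{-1}\log n\log(n/\eps))$ queries. Two queries give deterministic distortion $\Theta(\sqrt n)$ for a class of bounded-degree problems \cite{ABFV24}. For one-sided matching, a constant number $k$ of queries gives deterministic distortion $\Theta(n^{1/k})$ \cite{ABFV22,ES}, and constant distortion takes $\Theta(\log n)$ queries per agent when randomization is allowed \cite{OQD}. Our model is the symmetric special case, and our results show that symmetry removes the dependence on $n$. We know of no earlier $(1+\eps)$-approximation for non-metric symmetric weights with a number of queries per agent independent of $n$, even for matching.

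The idea that crossing rankings carry a great deal of information comes from work on counting stable matchings. Karlin, Oveis Gharan and Weber \cite{KOW} and Palmer and P\'alv\"olgyi \cite{PP} showed that an $n\times n$ array whose rows and columns are each linearly ordered has only $2^{O(n)}$ down-sets. By a theorem of Linial and Saks \cite{LS}, the entries above one threshold can therefore be identified with $O(n)$ probes in total. This observation motivated our approach, but we do not use it in the proofs. It does not limit the queries to an individual agent, and unrestricted weights require a number of thresholds that grows with $n$. To handle both issues we combine the averaging argument of greedy set cover \cite{Chvatal} with exponential potentials of the kind used in derandomization \cite{Raghavan}. Our lower bound uses the fact, familiar from property testing \cite{BHR}, that a few coordinates cannot distinguish a random word from a random codeword of a code with large dual distance.

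\section{Model and Problem Statements}\label{sec:model}
Let $G=(\mathcal N,\mathcal E)$ be the complete graph on $n\ge2$ agents, with hidden weights $w:\mathcal E\to\mathbb R_{\ge0}$. We are given each agent's strict ranking of its incident edges. If $x$ ranks $(x,y)$ above $(x,z)$, then $w(x,y)\ge w(x,z)$. We write $w(F)$ for the total weight of $F\subseteq\mathcal E$, and $\nu$ for the maximum weight of a matching. We also write $z_+=\max\{z,0\}$, and $\log$ has base $2$.

\begin{definition}[Queries]
A \emph{value query} to agent $x$ names an edge $(x,y)$ and returns its weight. A \emph{threshold query} to $x$ also names a number $t$, and returns only whether $w(x,y)\ge t$. Queries may be adaptive and are answered truthfully. An algorithm uses \emph{$k$ queries per agent} if it never asks any agent more than $k$ queries.
\end{definition}

A problem is a known nonempty family $\mathcal L$ of feasible edge sets, and $OPT$ denotes a member of maximum weight. The \emph{distortion} of an algorithm with output $S\in\mathcal L$ is the supremum of $w(OPT)/\mathbb E[w(S)]$ over all weights and consistent rankings. Running times count arithmetic operations. We consider two classes of problems.

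\begin{description}
\item[ABC Systems:] $\mathcal L$ consists of the members of an attachment set whose degrees are at most $b$ and whose components have at most $c$ nodes.
\item[Matching ratio $\lambda$:] $\mathcal L$ is any family for which $w(OPT)\ge\nu/\lambda$ under all weights, where $\lambda\ge1$.
\end{description}

A matching can be built from the empty set by adding edges between different components. So every matching is feasible in an ABC System, and ABC Systems have matching ratio $1$.

\begin{example}\label{ex:zero}
Without queries, no algorithm has bounded distortion on all ABC Systems. Divide the agents into $g$ cliques of size $b+1$, and let each agent rank its own clique first. Let $c=n$, and let $\mathcal A$ consist of the subgraphs whose cycles all lie within one and the same clique. Give weight $1$ to the edges of a uniformly random clique and $0$ to all other edges. The optimum is $\binom{b+1}2$, while any fixed feasible subgraph has expected weight at most $b+\binom{b+1}2/g$. The ratio tends to $(b+1)/2$ as $g$ grows.
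\end{example}

\section{Algorithmic Framework}\label{sec:framework}
This section and the next prove the following theorem.

\begin{theorem}\label{thm:reconstruct}
There is an absolute constant $K$ with the following property. For any symmetric non-negative weights $w$ and consistent rankings, one can deterministically compute weights $0\le\hat w\le w$ with either of the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item With two queries per agent, $\sum_{e}\bigl(w(e)-2\hat w(e)\bigr)_+\le K\nu$.
\item For any $\eps,\delta\in(0,1]$, with $O\bigl(\eps^{-1}\log\frac2{\eps\delta}\bigr)$ queries per agent, $\sum_{e}\bigl(w(e)-(1+\eps)\hat w(e)\bigr)_+\le\delta\nu$.
\end{enumerate}
Each agent receives at most one value query, and all other queries are threshold queries. The running time is polynomial in $n$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

Some additive error is unavoidable. For even $n$, partition $\mathcal E$ into perfect matchings, and give each edge of the $j$th matching weight $9^{-j}$ or $3\cdot9^{-j}$. The rankings do not depend on these choices, so achieving $\hat w\le w\le2\hat w$ requires a query on every edge.

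\subsection{Thresholds and Windows}
Fix $\eps,\delta\in(0,1]$. For part (a) we take $\eps=\delta=1$.

We begin with the Ordinal Greedy matching $M$. It repeatedly selects an edge between unmatched agents that is at least as heavy as every adjacent edge between unmatched agents. Such an edge can be found from the rankings by following first choices until an agent repeats \cite{AS,AA}. We ask one endpoint of each edge of $M$ for its weight. These are our only value queries.

Let $y_v$ be the weight of the edge of $M$ at $v$, or $0$ if there is none. An edge $(u,v)$ is still available when the first of its endpoints is matched, so
\begin{equation}\label{eq:greedy}
w(u,v)\le\max\{y_u,y_v\},\qquad\text{and hence}\qquad \nu\le\sum_vy_v=2w(M)\le2\nu .
\end{equation}
Let $y^*=\max_vy_v\le\nu$. We may assume $y^*>0$, since otherwise all weights are zero. The set $T$ of \emph{thresholds} consists of $y^*,\,y^*/(1+\eps),\,y^*/(1+\eps)^2,\dots$, ending with the first term $t_{\min}$ that is at most $\delta y^*/n^2$. For any $x\ge0$, summing a geometric series gives
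\begin{equation}\label{eq:geom}
\sum_{t\in T,\ t\le x}\eps t\le(1+\eps)x\le2x .
\end{equation}
Let $V_t=\{v:y_v\ge t\}$. We measure errors in units of
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{t\in T}\eps t\,|V_t|\le2\sum_vy_v\le4\nu .
\end{equation}

A \emph{pair} $(e,t)\in\mathcal E\times T$ stands for the question of whether $w(e)\ge t$, and its \emph{cost} is $\eps t$. By (\ref{eq:greedy}), the answer is no unless $e$ has an endpoint in $V_t$. The pairs with such an endpoint are initially \emph{open}. A pair stops being open when it is \emph{resolved}, meaning that we have learned the answer, or when it is \emph{dropped}, meaning that we give up on it. At the end, $\hat w(e)$ is the largest $t$ for which $(e,t)$ was resolved with the answer yes, or $0$ if there is no such $t$. Clearly $\hat w\le w$.

\begin{lemma}\label{lem:error}
If no pair $(e,t)$ is open, then $(w(e)-(1+\eps)\hat w(e))_+$ is at most $t_{\min}$ plus the cost of the dropped pairs $(e,t)$. The terms $t_{\min}$ sum to at most $\delta\nu/2$ over all edges.
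\end{lemma}

\begin{proof}
The interval $[(1+\eps)\hat w(e),w(e)]$ is covered by $[0,t_{\min})$ and the intervals $[t,(1+\eps)t)$ for $t\in T$ with $\hat w(e)<t\le w(e)$. For each such $t$, the pair $(e,t)$ was initially open and was never resolved, so it was dropped. Its cost is the length of its interval. Finally, $\binom n2t_{\min}\le\delta\nu/2$.
\end{proof}

Let $H_t$ be the graph of edges $e$ for which $(e,t)$ is currently open. The \emph{window} $W(v,t)$ is the list of edges of $H_t$ at $v$, in the order of $v$'s ranking. We say that its edge $(v,a)$ \emph{leads to} $a$. To drop a window is to drop all of its pairs. Every edge of $H_t$ has an endpoint in $V_t$, so
\begin{equation}\label{eq:cover}
\text{if $H_t$ has maximum degree at most $d$, then it has at most $d|V_t|$ edges.}
\end{equation}

We always propagate answers within each $H_t$. If $(e,t)$ is resolved with the answer yes, then so is every open pair $(f,t)$ such that a common endpoint ranks $f$ above $e$. An answer of no propagates downward in the same way. We repeat this until nothing changes.

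\begin{observation}\label{ob:between}
If $v$ ranks $e$ between two edges of $W(v,t)$, then $(e,t)$ has not been resolved.
\end{observation}

\subsection{One Answer Shortens Many Windows}
An agent needs logarithmically many queries to search its own window. However, each of its answers also resolves edges in the windows of many other agents. This is where we use the symmetry of the weights.

Fix $t$, and suppose that $H_t$ has maximum degree at most a real number $d$. An agent $u$ is \emph{high} if $|W(u,t)|>3d/4$, and $X$ denotes the current set of high agents. In the window of a high agent, of length $m$, the $p$th edge is a \emph{middle edge} if $p\ge d/4$ and $m-p+1\ge d/4$. Each high agent has more than $d/4$ middle edges. If one of them is resolved, then propagation removes at least $d/4$ edges from the window, and the agent is no longer high.

\begin{lemma}\label{lem:step}
Suppose that $X\ne\emptyset$ and each $u\in X$ has a benefit $\beta(u)>0$. Let $A$ be a set of agents with prices $\pi(a)>0$, such that every high agent has at least $d/8$ middle edges leading to $A$. Then we can efficiently choose a threshold query to some $a\in A$ such that, whatever the answer, the total benefit of the high agents decreases by an amount $\Delta$ with
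\[
\pi(a)\le\frac{16}{d}\,\pi(A)\,\frac{\Delta}{\beta(X)} .
\]
Here $\pi(A)$ and $\beta(X)$ denote sums taken before the query.
\end{lemma}

\begin{proof}
Let $N(a)$ be the set of high agents with a middle edge leading to $a$. Then $\sum_{a\in A}\beta(N(a))\ge d\beta(X)/8$. Hence some $a\in A$ has
\[
\frac{\beta(N(a))}{\pi(a)}\ge\frac{d\,\beta(X)}{8\,\pi(A)} .
\]
List $N(a)$ as $u_1,\dots,u_q$ in the order of $a$'s ranking. Choose $j$ so that $\{u_1,\dots,u_j\}$ and $\{u_j,\dots,u_q\}$ each carry at least half of $\beta(N(a))$, and ask $a$ whether $w(a,u_j)\ge t$. Either answer resolves the edges from $a$ to one of these two sets, whose members then stop being high. Thus $\Delta\ge\beta(N(a))/2$.
\end{proof}

We will apply the lemma repeatedly with fixed benefits. Suppose that $\beta(X)$ is initially at most $\beta_0$, and that we stop as soon as $\beta(X)\le\theta\beta_0$, where $0<\theta<1$. Summing over the queries made,
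\begin{equation}\label{eq:harmonic}
\sum\frac{\Delta}{\beta(X)}\le1+\ln\frac1\theta .
\end{equation}
Indeed, the last term is at most $1$, and each earlier term is at most the resulting decrease in $\ln\beta(X)$. This remains true if we drop pairs between queries, since that can only shrink $X$.

\section{Reconstructing the Weights}\label{sec:reconstruct}
We proceed in two stages. The first spends one query per agent to make the number of open pairs at each agent independent of $n$. The second resolves almost all of the remaining pairs.

\subsection{One Threshold Query per Agent}

\begin{theorem}\label{thm:sparsify}
There is an absolute integer constant $r_0\ge2$ with the following property. Let $r\ge\max\{r_0,1/\eps\}$ be an integer, and start from any graphs $H_t$, $t\in T$, such that every edge of $H_t$ has an endpoint in $V_t$. There is a deterministic polynomial-time procedure that asks at most one threshold query to each agent, queries only endpoints of open pairs, and drops pairs of total cost at most $800\Lambda/r$. When it ends, every window has at most $r^{16}$ edges, and every agent has at most $1+48\eps^{-1}\log r$ nonempty windows.
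\end{theorem}

\begin{proofsketch}
We work in epochs, each of which reduces the maximum degree from $D$ to $\sqrt D$ at all thresholds. Lemma \ref{lem:step} allows this with few queries. The danger is that the answers may steer a window into a stretch of the ranking in which everyone has already been queried. We therefore cover each window by short blocks, and give each block a potential that is exponential in the number of its queried agents. The prices in Lemma \ref{lem:step} come from these potentials, so few blocks become crowded and we can afford to drop them. Four epochs later each window lies inside a single block. This keeps queried agents from accumulating in a window as the number of epochs grows.
\end{proofsketch}

\begin{proof}
Put $\rho_i=r^{2^i}$ and $D_i=\rho_i^{16}=\rho_{i+4}$. Let $R\ge0$ be the least integer with $D_R\ge n$. We run epochs $i=R,R-1,\dots,1$ in this order. Epoch $i$ starts with all degrees at most $D_i$ and ends with all degrees at most $\sqrt{D_i}=D_{i-1}$. An agent queried in epoch $i$ receives the \emph{color} $i\bmod4$. An agent not yet queried by this procedure is \emph{fresh}.

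\medskip\noindent\textbf{Cleanup.}
Whenever the number of dropped pairs $(e,t)$ with $e$ incident to $v$ exceeds $4|W(v,t)|$, we drop $W(v,t)$. We apply this rule exhaustively after every step of the procedure.

\begin{claim}\label{cl:cleanup}
Cleanup at most doubles the total cost of dropped pairs. Moreover, if $W$ is a nonempty window and $W'$ is an earlier state of the same window, then $W$ lies within at most $5|W|$ consecutive edges of $W'$.
\end{claim}

\begin{proof}
When cleanup drops a window, spread its cost evenly over the dropped pairs that triggered the rule. Each receives less than a quarter of its own cost, and each pair is charged at most once from each endpoint. So cleanup accounts for at most half of the total cost. For the second statement, consider the edges of $W'$ from the first edge of $W$ to the last. By Observation \ref{ob:between}, each of them is open or dropped, and at most $4|W|$ are dropped.
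\end{proof}

\noindent\textbf{Trimming.}
Suppose all degrees are at most $D=\rho^{16}$, where $\rho\ge r$. For each agent $v$ with a nonempty window, let $\tau(v)$ be the largest $t$ with $W(v,t)\ne\emptyset$. To \emph{trim} is to drop every $W(v,t)$ with $t<\tau(v)/D^3$.

\begin{claim}\label{cl:trim}
Trimming costs at most $4\Lambda/\rho$. Afterwards each agent has at most $L=1+48\eps^{-1}\log\rho$ nonempty windows.
\end{claim}

\begin{proof}
By (\ref{eq:cover}), $H_t$ has at most $2D|V_t|$ non-isolated nodes, so $\sum_v\eps\tau(v)\le2D\Lambda$. By (\ref{eq:geom}), the windows dropped at $v$ cost at most $D\cdot2\tau(v)/D^3$. The total is at most $4\Lambda/(\eps D)\le4\Lambda/\rho$. The remaining thresholds at $v$ number at most $1+3\log D/\log(1+\eps)$, and $\log(1+\eps)\ge\eps$.
\end{proof}

\noindent\textbf{Groups.}
Consider epoch $i$, and write $\rho=\rho_i$ and $D=D_i$. Near its start we form \emph{groups}, which stay fixed for the epoch. Each group consists of a threshold and a set of at most $10\rho$ agents, and has an integer \emph{level}. There are two kinds.
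\begin{itemize}
\item \emph{Blocks.} Cut each nonempty window $W(v,t)$ into consecutive pieces of $5\rho$ edges, the last possibly shorter. Each piece, together with the next piece if there is one, forms a block with threshold $t$. The members of the block are the agents to which its edges lead. Its level is the number of members of color $i\bmod4$.
\item \emph{Singletons.} For each $t$ and each fresh $a\in V_t$ there is a group $\{a\}$ with threshold $t$. Its level is $8$, and becomes $9$ if $a$ is queried in this epoch.
\end{itemize}
Each edge of a window lies in at most two of that window's blocks, and any run of at most $5\rho$ consecutive edges lies within one block. A group is \emph{full} if its level is at least $9$. A group with threshold $t$ and level $\ell$ has \emph{potential} $\eps t\rho^{2\ell}$. Let $\Psi$ be the total potential of all groups, and let $\pi(a)$ be the total potential of the groups containing $a$. Potentials never decrease, even when pairs are resolved or dropped. A query to a fresh agent $a$ increases $\Psi$ by $(\rho^2-1)\pi(a)$.

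Algorithm \ref{alg:epoch} describes the epoch. After the last epoch, or at once if $R=0$, we trim with $\rho=r$.

\begin{algorithm}[htb]
\caption{Epoch $i$, with $\rho=\rho_i$ and $D=\rho^{16}$}
\label{alg:epoch}
Drop $W(a,t)$ for every $a$ queried in epoch $i+4$ and every $t$ with $a\in V_t$\;
Trim, and then form the groups\;
$d\leftarrow D$\;
\While{$d>\sqrt D$}{
  \ForEach{$t\in T$}{
    \While{$H_t$ has more than $3|V_t|/D^2$ high agents}{
      Let $A$ be the set of fresh agents that are not isolated in $H_t$\;
      Make the query of Lemma \ref{lem:step}, with $\beta\equiv1$ and the current prices $\pi$\;
      Drop the open pairs of every block that has become full\;
    }
    Drop $W(u,t)$ for every remaining high agent $u$\;
  }
  $d\leftarrow3d/4$\;
}
\end{algorithm}

Each pass of the outer loop reduces the maximum degree from $d$ to $3d/4$, so the epoch ends with degrees at most $\sqrt D$. Only fresh agents are queried. It remains to check that Lemma \ref{lem:step} applies and to bound the cost.

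\begin{claim}\label{cl:fresh}
At the start of epoch $i$, every window has at most $8$ edges leading to agents of color $i\bmod4$. Throughout the epoch, every high agent has at least $d/8$ middle edges leading to fresh agents.
\end{claim}

\begin{proof}
We use induction over the epochs. The first statement implies that no block is full when it is formed. Hence in each epoch for which it holds, a block that still contains an open pair is not full.

If $i+4>R$, no agent has color $i\bmod4$ yet. Otherwise, a nonempty window at the start of epoch $i$ has at most $D_i=\rho_{i+4}$ edges. By Claim \ref{cl:cleanup} it lies within one block of epoch $i+4$. That block did not become full, and nobody has received this color since that epoch. This proves the first statement.

Now take the window of a high agent, which has at most $d$ edges. Fix a color that has been used, and let $j\ge i$ be the most recent epoch of that color. By Claim \ref{cl:cleanup}, the window meets at most $d/\rho_j+2\le d/\rho+2$ of its pieces from epoch $j$. Each of these lies in a block that is not full, so it leads to at most $8$ agents of that color. Over the four colors, at most $32(d/\rho+2)$ edges of the window lead to agents that are not fresh. Since $d>\rho^8$, this is at most $d/8$ when $r_0$ is large enough. There are more than $d/4$ middle edges, and the second statement follows.
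\end{proof}

\begin{claim}\label{cl:potential}
At the end of the epoch, $\Psi\le38D\Lambda$.
\end{claim}

\begin{proof}
Let $\Psi_0$ and $\Psi_1$ be the initial and final values of $\Psi$. A group of level $8$ has potential $\eps tD$, so the singletons contribute at most $D\Lambda$ to $\Psi_0$. By (\ref{eq:cover}) there are at most $2D|V_t|$ blocks with threshold $t$, so the blocks of level $0$ contribute at most $2D\Lambda$.

Suppose a block of $W(v,t)$ initially has a member $a$ of color $i\bmod4$. Then $a\notin V_t$, since otherwise the first line of this or an earlier epoch would have dropped $W(a,t)$, including the edge $(v,a)$. Hence $v\in V_t$. By Claim \ref{cl:fresh}, $W(v,t)$ has at most $16$ blocks of positive level, each of level at most $8$. These blocks contribute at most $16D\Lambda$ in all. Thus $\Psi_0\le19D\Lambda$.

Let $Z_t$ be the set of agents that are not isolated in $H_t$ when the groups are formed. Let $\Psi^t$ be the total final potential of all groups, of any threshold, that meet $Z_t$. A group has at most $10\rho$ members, and by Claim \ref{cl:trim} each member lies in at most $L$ of the sets $Z_t$. Therefore
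\[
\sum_t\Psi^t\le10\rho L\,\Psi_1,\qquad\text{and}\qquad \pi(A)\le10\rho\,\Psi^t\ \text{ at every query for threshold $t$.}
\]
Fix $d$ and $t$. By (\ref{eq:cover}), the inner loop starts with at most $2d|V_t|/(3d/4)\le3|V_t|$ high agents. By Lemma \ref{lem:step} and (\ref{eq:harmonic}) with $\theta=D^{-2}$, this loop increases $\Psi$ by at most
\[
\rho^2\cdot\frac{16}d\cdot10\rho\,\Psi^t\cdot(1+2\ln D).
\]
The values of $1/d$ sum to at most $4/\sqrt D=4\rho^{-8}$. Summing over $d$ and $t$ gives
\[
\Psi_1-\Psi_0\le6400\,\rho^{-4}L\,(1+2\ln D)\,\Psi_1 .
\]
Since $1/\eps\le\rho$, the coefficient of $\Psi_1$ is $O(\rho^{-3}\log^2\rho)$. It is at most $1/2$ when $r_0$ is large enough, and then $\Psi_1\le2\Psi_0$.
\end{proof}

We now add up the costs other than cleanup. A full group with threshold $t$ has potential at least $\eps tD\rho^2$. By Claim \ref{cl:potential}, the sum of $\eps t$ over the full groups of the epoch is at most $38\Lambda/\rho^2$. A full block causes at most $10\rho$ pairs to be dropped. A full singleton causes one window to be dropped in the first line of epoch $i-4$, if that epoch occurs, and the window then has at most $D_{i-4}=\rho$ edges. So the full groups of epoch $i$ cost at most $380\Lambda/\rho$.

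The values of $d$ sum to at most $4D$, so the windows of the remaining high agents cost at most $12\Lambda/D$. Trimming costs at most $4\Lambda/\rho$. Epoch $i$ is therefore responsible for a cost of at most $396\Lambda/\rho_i$. We have $\sum_{i\ge1}1/\rho_i\le1/r$, and the final trimming costs at most $4\Lambda/r$. The total is at most $400\Lambda/r$, and at most $800\Lambda/r$ with cleanup. The final degrees are at most $D_0=r^{16}$, and Claim \ref{cl:trim} bounds the number of nonempty windows.
\end{proof}

\subsection{Resolving the Remaining Pairs}
A binary search in each remaining window would take $O(\eps^{-1}\log^2r)$ queries per agent. The next lemma saves one logarithm, which is what makes the trade-off tight.

\begin{lemma}\label{lem:finish}
Starting from the outcome of Theorem \ref{thm:sparsify}, we can resolve or drop every open pair using $O(\eps^{-1}\log r)$ further threshold queries per agent, while dropping pairs of cost at most $\Lambda/r$.
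\end{lemma}

\begin{proof}
Let $D=r^{16}$ and $L=1+48\eps^{-1}\log r$. Let $\gamma(v)$ be the total cost of the open pairs at $v$ when we begin. By (\ref{eq:cover}), $\sum_v\gamma(v)\le2D\Lambda$. Let $\ell(v)$ count the further queries to $v$. When $\ell(v)$ reaches a limit $Q$, chosen below, we drop all windows of $v$, at a cost of at most $\gamma(v)$. We drop nothing else, and in particular do not use cleanup. We query only endpoints of open pairs, so nobody exceeds the limit.

We empty the graphs $H_t$ one at a time. An agent \emph{takes part} in threshold $t$ if it is not isolated in $H_t$ when we turn to $t$. Let $j(v)\le L$ be the number of completed thresholds in which $v$ took part. For an absolute constant $B\ge1$, define the price
\[
\pi(v)=\gamma(v)\,2^{\ell(v)}B^{-j(v)} .
\]
Let $Z$ be the set of agents taking part in $t$. We show how to empty $H_t$ while multiplying $\pi(Z)$ by at most $B$.

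Put $\eta(d)=16(1+\ln d)/d$, and fix a constant $d_0$ such that $\eta(d)\le1/2$ for all $d>d_0$. For $d=D,\frac34D,(\frac34)^2D,\dots$, as long as $d>d_0$, we reduce the maximum degree from $d$ to $3d/4$ as follows. Let $\Pi$ be the current value of $\pi(Z)$, and fix each benefit $\beta(u)$ to be the current price of $u$. Apply Lemma \ref{lem:step} until $\beta(X)\le\Pi/d$, always with the current prices and with $A$ the set of agents not isolated in $H_t$. A query to $a$ raises $\pi(Z)$ by $\pi(a)$. If $\Pi'$ is the resulting value of $\pi(Z)$, then (\ref{eq:harmonic}) gives $\Pi'-\Pi\le\eta(d)\Pi'$, and so $\Pi'-\Pi\le2\eta(d)\Pi$.

Next, ask each agent that is still high about one of its own middle edges. This raises $\pi(Z)$ by at most $\pi(X)\le\beta(X)+(\Pi'-\Pi)$. Now nobody is high, and
\[
\pi(Z)\le\Pi+\Pi/d+2(\Pi'-\Pi)\le(1+5\eta(d))\,\Pi .
\]
The values of $d$ form a geometric progression above $d_0$, so the product of the factors $1+5\eta(d)$ is bounded by an absolute constant. Once $d\le d_0$, we query the remaining edges one by one, which multiplies each price by at most $2^{d_0}$. The product of these two constants is our $B$.

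On completing the threshold we increment $j(v)$ for all $v\in Z$, which divides $\pi(Z)$ by $B$. So the sum of all prices is no larger than it was before the threshold. At the end,
\[
\sum_v\gamma(v)\,2^{\ell(v)}\le B^L\cdot2D\Lambda .
\]
The agents that reach the limit therefore have total $\gamma$ at most $2^{-Q}B^L\cdot2D\Lambda$. This is at most $\Lambda/r$ for $Q=\lceil L\log B+\log(2Dr)\rceil=O(\eps^{-1}\log r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reconstruct}]
For (a), take $\eps=\delta=1$, apply Theorem \ref{thm:sparsify} with $r=r_0$, and drop all pairs that remain open. By (\ref{eq:cover}) these cost at most $r_0^{16}\Lambda$. Lemma \ref{lem:error} and (\ref{eq:Lambda}) give the bound with $K=4(r_0^{16}+800)+1$. Each agent has answered at most one value query and one threshold query.

For (b), apply Theorem \ref{thm:sparsify} and Lemma \ref{lem:finish} with $r=\max\{r_0,\lceil1/\eps\rceil,\lceil6408/\delta\rceil\}$. The dropped pairs cost at most $801\Lambda/r\le\delta\nu/2$, and Lemma \ref{lem:error} gives the bound. Each agent answers $O(\eps^{-1}\log r)=O(\eps^{-1}\log\frac2{\eps\delta})$ queries.

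There are $O(\eps^{-1}\log(n/\delta))$ thresholds and $O(\log(nr))$ values of $d$, and every query resolves a pair. So the running time is polynomial.
\end{proof}

\section{Approximation for ABC Systems}\label{sec:ABC}
We now solve the optimization problem with the weights $\hat w$ in place of $w$.

\begin{theorem}\label{thm:ABC}
Let $\mathcal L$ be an ABC System, or any family that contains all matchings, and suppose we have a deterministic $\alpha$-approximation algorithm for $\mathcal L$ with known weights. For symmetric hidden weights, one call to this algorithm and polynomial additional time suffice to achieve:
\begin{enumerate}[label=(\alph*)]
\item distortion $\alpha(1+\eps)$, deterministically, with $O(\eps^{-1}\log(2/\eps))$ queries per agent, for any $\eps\in(0,1]$;
\item distortion $2\alpha+2K$, deterministically, with two queries per agent;
\item distortion $8\alpha+8K+1$, with randomization, with one query per agent.
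\end{enumerate}
The queries do not depend on $\mathcal L$.
\end{theorem}

\begin{proof}
In each case let $S$ be the solution that the given algorithm returns for $\hat w$. Then $\hat w(OPT)\le\alpha\hat w(S)\le\alpha w(S)$.

(a) Use Theorem \ref{thm:reconstruct}(b) with both parameters equal to $\eps/4$. Since $\nu\le w(OPT)$,
\[
w(OPT)\le(1+\eps/4)\,\alpha\,w(S)+(\eps/4)\,w(OPT).
\]
The bound follows from $(1+\eps/4)/(1-\eps/4)\le1+\eps$.

(b) Use Theorem \ref{thm:reconstruct}(a). Return $S$ if $\hat w(S)\ge w(M)$, and return $M$ otherwise. The output has weight at least $z=\max\{\hat w(S),w(M)\}$. By (\ref{eq:greedy}), $w(OPT)\le2\alpha\hat w(S)+K\nu\le(2\alpha+2K)z$.

(c) For each edge of $M$, choose the endpoint that answers the value query independently and uniformly at random. Let $F$ be the set of edges joining two agents that were not chosen. Run the procedure of Theorem \ref{thm:reconstruct}(a) with the graphs $H_t$ restricted to $F$, and let $\hat w=0$ outside $F$. Its threshold queries go only to agents that were not chosen, so nobody is asked twice. Its analysis gives $\sum_{e\in F}(w(e)-2\hat w(e))_+\le K\nu$. Define $z$ and the output as in (b), so that $w(OPT\cap F)\le(2\alpha+2K)z$. Each edge outside $M$ lies in $F$ with probability at least $1/4$. Therefore
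\[
w(OPT)\le w(M)+4\,\mathbb E[w(OPT\cap F)]\le(1+8\alpha+8K)\,\mathbb E[z].\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tradeoff}
With unrestricted computation and $k\ge1$ queries per agent, every ABC System admits distortion $1+O(\log(k+1)/k)$. The algorithm is deterministic for $k\ge2$.
\end{corollary}

\begin{proof}
Take $\alpha=1$. For $k$ above a suitable constant, use part (a) with $\eps$ a large constant times $\log k/k$. For smaller $k$, use parts (b) and (c).
\end{proof}

\subsection{Important Cases and Other Feasible Families}
Maximum Spanning Tree and Max Weight $b$-Matching can be solved exactly in polynomial time. For these problems, Theorem \ref{thm:ABC}(a) improves the ordinal factor $2$ of \cite{AA} to $1+\eps$ in polynomial time. For Maximum Traveling Salesperson, Max Weight Planar Subgraph and coalition formation with bounded coalition size, it matches any full-information algorithm up to a factor $1+\eps$. One set of answers serves all of these problems. The same method also applies beyond ABC Systems.

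\begin{theorem}\label{thm:general}
Let $\eps\in(0,1]$ and allow unrestricted computation. For symmetric weights, any family with matching ratio $\lambda$ admits deterministic distortion $1+\eps$ with $O(\eps^{-1}\log(2\lambda/\eps))$ queries per agent. For an arbitrary family, $O(\eps^{-1}\log(n/\eps))$ queries per agent suffice.
\end{theorem}

\begin{proof}
For the first statement, repeat the proof of Theorem \ref{thm:ABC}(a) with $\delta=\eps/(4\lambda)$. For the second, treat every edge that lies in no feasible set as having weight $0$, and move it to the bottom of both rankings. This does not change the weight of any feasible set. Now every edge has weight at most $w(OPT)$, so $\nu\le n\,w(OPT)$, and the same proof applies with $\lambda=n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The next theorem shows that Corollary \ref{cor:tradeoff} and Theorem \ref{thm:general} are tight.

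\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa>0$ and $n_0$ such that the following hold for randomized algorithms with unrestricted computation that make at most $kn$ value queries in total.
\begin{enumerate}[label=(\alph*)]
\item For every $k\ge1$ there is an ABC System on which every such algorithm has distortion at least $1+\kappa\log(k+1)/k$.
\item Let $0<\eps\le2^{-11}$ and $\lambda\ge1$, and let $n\ge\max\{n_0,\lambda^2,\eps^{-2}\}$ be a power of two. There is a family on $n$ agents with matching ratio $\lambda$ on which distortion $1+\eps$ requires $k\ge\kappa\,\eps^{-1}\log(\lambda/\eps)$.
\end{enumerate}
\end{theorem}

Taking $\lambda=\sqrt n$ in (b) gives the bound $\Omega(\eps^{-1}\log n)$ for arbitrary families. A value query can simulate a threshold query, so both kinds are covered.

\begin{proofsketch}
We build $\Theta(\log(\lambda/\eps))$ scales of weights, each with $\Theta(n/\eps)$ edges. A solution must commit to one scale. Some edges carry a small bonus that the rankings do not reveal, and there is only one scale at which all bonuses can be collected. The bonuses at that scale spell a codeword, while at the other scales they spell random words. Telling the two cases apart takes $\Omega(n/\eps)$ queries per scale.
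\end{proofsketch}

\begin{proof}
Let $P\ge32$, $\lambda$ and $n\ge\max\{n_0,\lambda^2,P^2\}$ be powers of two. Put $m=n/\lambda\ge\sqrt n$ and $h=\log(\lambda P)-1\ge4$. We first construct a family with matching ratio $\lambda$ on which $k\le hP/6400$ forces distortion at least $1+1/(32P)$.

\medskip\noindent\textbf{Weights and rankings.}
Split the agents into two halves. The edges between the halves decompose into $n/2$ perfect matchings, and $hP\le\sqrt n\log n<n/2$. Choose $hP$ of these matchings as \emph{layers}, indexed by a \emph{scale} $s\in\{0,\dots,h-1\}$ and a number $p\in\{0,\dots,P-1\}$. An edge of layer $(s,p)$ has weight $2^{-s}(1+p/P)$, plus a bonus of $2^{-s}/P$ if it is \emph{marked}. All other edges have weight $0$. Each agent ranks its layer edges by increasing $s$ and then by decreasing $p$, followed by its other edges in a fixed order. These rankings are consistent with every marking.

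Put $m_s=2^sm$ and $q_s=\lambda P/2^{s+2}$, a positive integer, so that $m_sq_s=nP/4$. Divide each layer of scale $s$ into $m_s/P$ \emph{cells} of $2q_s$ edges. Scale $s$ then has $m_s$ cells. Divide each cell into $q_s$ \emph{couples}, and label the two edges of each couple $0$ and $1$.

\medskip\noindent\textbf{Feasible sets.}
For each $s$, fix a linear code $C_s\subseteq\{0,1\}^{m_s}$ with at most $2^{m_s/10}$ words, such that any set of at most $m_s/100$ coordinates of a uniform codeword is uniformly distributed. To see that one exists, take a random binary generator matrix with $\lfloor m_s/10\rfloor$ rows. There are at most $2^{0.09m_s}$ nonempty sets of at most $m_s/100$ columns, and each sums to zero with probability $2^{-\lfloor m_s/10\rfloor}$. For large $n_0$, with positive probability none does, and then every such set of columns is linearly independent.

A \emph{selection} at scale $s$ consists of one edge from each cell of that scale, such that the labels form a word of $C_s$. The feasible sets are the subsets of selections and all sets of at most $m/2$ edges. The latter ensure matching ratio $n/m=\lambda$. Without bonuses, every selection has the same weight
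\[
W_0=\frac mP\sum_{p=0}^{P-1}\Bigl(1+\frac pP\Bigr)\in[m,3m/2].
\]
A set of at most $m/2$ edges weighs at most $m\le W_0$, so we may assume that the algorithm outputs a selection. If a fraction $\phi$ of its edges are marked, its weight is $W_0+\phi m/P$.

\medskip\noindent\textbf{The hard distribution.}
Choose a scale $s^*$ uniformly at random. Let $x_{s^*}$ be a uniform word of $C_{s^*}$, and for $s\ne s^*$ let $x_s$ be uniform in $\{0,1\}^{m_s}$. In each cell of each scale $s$, choose a uniform couple and mark its edge whose label is that cell's coordinate of $x_s$. These choices are independent given $s^*$. The marked edges at scale $s^*$ form a selection, so $w(OPT)=W_0+m/P\le2m$ on every instance. It suffices to bound the expected weight achieved by a deterministic algorithm. We let each query on a couple reveal both of its edges.

A cell is \emph{found} if its marked edge is revealed. Scale $s$ is \emph{exposed} if more than $m_s/100$ of its cells are found. Consider first the \emph{null distribution}, in which every $x_s$ is uniform in $\{0,1\}^{m_s}$, and let $N_s$ be the number of distinct couples queried at scale $s$. At most $2N_s/q_s$ of its cells have more than $q_s/2$ couples queried. Each of the first $\lfloor q_s/2\rfloor$ couples queried in a cell contains the marked edge with conditional probability at most $2/q_s$. So the expected number of cells found is at most $4\mathbb E[N_s]/q_s$, and Markov's inequality gives
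\[
\sum_s\Pr\nolimits_{\rm null}[s\text{ is exposed}]\le\sum_s\frac{400\,\mathbb E[N_s]}{m_sq_s}\le\frac{1600k}P\le\frac h4 .
\]

A transcript of queries and answers restricts the positions of the chosen couples, and fixes the coordinates of the words only at the cells found. By the choice of $C_s$, a transcript in which $s$ is not exposed has the same probability under the null distribution as it has given $s^*=s$. Let $\bar s$ be the scale of the output. Then
\[
\Pr[\bar s\ne s^*]\ge\frac1h\sum_s\Pr\nolimits_{\rm null}[s\text{ is not exposed and }\bar s\ne s]\ge1-\frac14-\frac1h\ge\frac12 .
\]
By Hoeffding's inequality, the probability that some $x_s$ with $s\ne s^*$ agrees with a word of $C_s$ in more than $3/4$ of its coordinates is at most $\sum_s2^{m_s/10}e^{-m_s/8}$. This is at most $1/4$ for large $n_0$. So with probability at least $1/4$ the output has $\phi\le3/4$. The expected loss is at least $m/(16P)$, and the distortion is at least $1+1/(32P)$.

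For (b), round $\lambda$ down to a power of two, and let $P$ be the power of two with $1/(64\eps)\le P<1/(32\eps)$. Distortion $1+\eps$ then requires $k>hP/6400=\Omega(\eps^{-1}\log(\lambda/\eps))$.

\medskip\noindent\textbf{An ABC System.}
For (a), take $\lambda=1$, so that $m=n$. Choose a spanning tree $T_0$ disjoint from the layers, consisting of a path in each half and an edge of an unused matching. Give its edges weight $2$ and rank them first. Let $b=n-1$ and $c=n$. Put $F\in\mathcal A$ if, for some selection $F'$, every cycle of $F$ lies in $T_0\cup F'$. Deleting an edge or joining two components creates no cycle, so $\mathcal A$ is an attachment set.

For such $F$ and $F'$, the set $F\setminus F'$ is a forest, because any cycle in it would lie in $T_0$. Its weight is at most $2(n-1)=w(T_0)$. So $T_0\cup F'$ is feasible and at least as heavy as $F$, and we may assume the output has this form. The argument above gives an expected loss of at least $n/(16P)$, while $w(OPT)\le4n$. The distortion is at least $1+1/(64P)$. Finally, let $P\ge32$ be the least power of two with $P(\log P-1)\ge6400k$. Then $P=O(k/\log(k+1))$, which proves (a).
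\end{proof}

The system in this proof is artificial. For deterministic algorithms, ordinary matching already gives the same bound up to the logarithm.

\begin{theorem}\label{thm:matching}
Every deterministic algorithm for Max Weight Matching that uses $k$ queries per agent has distortion at least $1+1/(8k+6)$ on $8k+4$ agents.
\end{theorem}

\begin{proof}
Let $m=4k+2$, and let the agents be $u_1,\dots,u_m,v_1,\dots,v_m$. Set $w(u_i,v_j)=i+j$, plus $1$ if the edge is marked, and give all other edges weight $0$. Ranking the opposite side first, by decreasing index, is consistent with every marking. Answer all queries as if no edge were marked. At most $2mk+m=m^2/2$ edges are queried or output. Mark all other edges between the two sides. The output weighs at most $m(m+1)$. The edges between the sides decompose into $m$ perfect matchings. One of them has at least $m/2$ marked edges, and so weighs at least $m(m+1)+m/2$.
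\end{proof}

\section{Conclusion and Further Directions}
With symmetric utilities, the rankings and a constant number of answers from each agent determine all edge weights, up to a factor $1+\eps$ and a total error that is a small fraction of one matching. As a result, the optimal worst-case distortion for ABC Systems with $k$ queries per agent is $1+\Theta(\log(k+1)/k)$, however large or dense the solutions are.

Several questions remain. Our one-query algorithm is randomized, and we do not know whether a deterministic one can achieve constant distortion. The constant $K$ is far too large for practice, so it would be valuable to find the true distortion for two or three queries. Our algorithms are highly adaptive, and the effect of limiting the number of rounds is open. For matching, a logarithmic gap remains between Corollary \ref{cor:tradeoff} and Theorem \ref{thm:matching}. Finally, we have assumed honest answers, and do not know how much of the trade-off survives when agents are strategic.

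\end{document}
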